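# DISTRIBUTION-FREE DETECTION OF A RARE SUBGROUP FROM MULTIPLE OUTCOMES OF LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Joint clustering of longitudinal outcomes can single out a few subjects who follow one main group in one outcome and another group in a second. We ask when such a subgroup can be told apart from outliers if the noise distribution is unspecified. We assume a fixed balanced design, a given number of main groups, and a noise law common to all groups. The main groups then act as controls for one another, which yields a test with guaranteed finite-sample level. We study sparse alternatives with Gaussian or Weibull-type noise. When the null hypothesis allows any concentrated noise law, we find the exact detection boundary for any number of groups. It equals the boundary for a fully known null whenever the point of the convex hull of the main curves nearest to the rare curve is not itself a main curve. We then take two groups and two Gaussian outcomes with a shared random effect, where the groups differ in both outcomes and not by a common constant. Here the known-null boundary is attainable for all such curves if and only if the correlation induced by the random effect is at most $\sqrt5/3$.

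*Key words and phrases:* Detection boundary, distribution-free test, location mixture, random effects, sparse mixture.

## 1. Introduction

Clustering several longitudinal outcomes jointly can expose subgroups that no single outcome shows. Lv et al. (2020) link the outcomes of a subject through a shared random effect, allow serial correlation, and leave the distributions unspecified. In grocery sales data they find two main groups of products and a third group consisting of carbonated beverages alone. This product resembles one main group in one outcome and the other main group in the second. We call such a subgroup *recombinant*. If nothing is known about the tails of the noise, the product could also be an ordinary member of a main group with an unusual error. How many such subjects does it take to rule this out?

For a known null distribution, the detection boundary of a rare mixture component goes back to Ingster (1997) and Donoho and Jin (2004), with general versions in Cai and Wu (2014) and Kotekal (2021). The closest work is Gao and Ma (2022), who find the boundary for subjects whose labels disagree between two data sets. They allow unknown means and growing dimension, but the noise is Gaussian and independent across the data sets. Distribution-free tests have replaced the known null by symmetry (Arias-Castro and Wang (2017)) or by a reference sample (Huang (2020)). Neither is available here.

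A different literature identifies signals observed in unknown noise with independent blocks (Gassiat and Rousseau (2016); Gassiat, Le Corff and Lehéricy (2022)). It does not treat rare components, and a shared random effect violates its independence assumption.

This paper determines what it costs not to know the noise law. An error that can occur in one group can also occur in the others, so outliers have mirror images, whereas a real subgroup has none. We turn this observation into a test and obtain three results for a fixed balanced design and Gaussian or Weibull-type alternatives. First, when the null allows any concentrated noise law, the test attains the exact detection boundary, which we find for any number of groups and any position of the rare group. Second, a convexity condition ensures that this boundary equals the one for a known null. Third, for a Gaussian recombinant of two groups and two outcomes, a loss is possible exactly when the correlation induced by the random effect exceeds $\sqrt5/3$. In particular, for independent outcomes in fixed dimension, the Gaussian boundary of Gao and Ma is attained by a test whose validity requires no distributional form.

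Section 2 sets out the model and a finite-sample limit, Section 3 the test, and Section 4 the detection boundaries. Sections 5 and 6 give a numerical illustration and revisit the grocery data. Section 7 concludes, and the Supplementary Material contains the proofs.

## 2. Model Framework

### 2.1. The model with multiple outcomes

Outcome $m=1,\dots,M$ is recorded at $d_m\ge1$ fixed times, and $d=\sum_m d_m$. The records of $n$ independent and identically distributed subjects are

$$y_i=\mu_{z_i}+u_i,\qquad u_i=b_i\mathbf 1+(e_{i1}^\top,\dots,e_{iM}^\top)^\top. \tag{2.1}$$

The center $\mu_g\in\mathbb R^d$ stacks the curves of group $g$. The label $z_i$, the random effect $b_i$ and the error vectors $e_{i1},\dots,e_{iM}$ are independent. Their laws are arbitrary, so any serial dependence is allowed and no moments are needed. Let $V_0$ be the span of $\mathbf 1$, and let $V_m$ be the coordinate subspace of outcome $m$.

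If $\mu_{z_i}$ has law $\nu$ and $u_i$ has law $Q$, then $y_i$ has law $\nu*Q$. The hypothesis of at most $G$ groups is vacuous without a restriction on $Q$, because $Q$ could absorb all the groups. We consider two null classes, in each of which $\nu$ is any law with at most $G$ atoms.

- $\mathcal N_S$: the noise has the structure (2.1).
- $\mathcal N_\eta$: the noise has any joint law that gives mass at least $1-\eta$ to some closed ball of radius $\eta$.

Write $Q^\mu$ for $Q$ translated by $\mu$. Let $\nu$ put mass $\pi_g$ at $\mu_g$, for $g=1,\dots,G$, and let $P_0=\nu*Q$. The alternative adds a rare group centered at $\mu_*$:

$$P_1=(1-\varepsilon)P_0+\varepsilon Q^{\mu_*}. \tag{2.2}$$

### 2.2. Subgroups of bounded size

**Proposition 1.** *Let $Q$ have the structure (2.1), and suppose $\mu_*-\mu_g\in V_k$ for some $g$ and $k$. Every test of level $\alpha$ on $\mathcal N_S$ has power against (2.2) at most*

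$$\alpha\{1+\varepsilon(1-\pi_g)/\pi_g\}^n\le\alpha\exp\{n\varepsilon(1-\pi_g)/\pi_g\}.$$

When $G=M=2$, a recombinant satisfies the condition for both values of $g$. A recombinant subgroup of expected size one is therefore detected with probability at most $e\alpha$, however well separated it is. We next let the expected size grow.

## 3. Methodology

### 3.1. Mirror images

A subject of group $g$ found at $y$ has noise $y-\mu_g$. In group $l$, the same noise leads to the mirror image $y-\mu_g+\mu_l$. Thus, for $P=\nu*Q$, any Borel set $A$, and any indices $l(g)\ne g$,

$$P(A)\le\sum_g\frac{\pi_g}{\pi_{l(g)}}\,P(A-\mu_g+\mu_{l(g)}). \tag{3.1}$$

There are also exact identities. If $G=2$, $\delta=\mu_2-\mu_1$, and $A$ and the support of $Q$ are bounded, telescoping gives

$$\sum_{k\in\mathbb Z}(-\pi_1/\pi_2)^kP(A+k\delta)=0. \tag{3.2}$$

Geometric series of this kind are used by Bordes, Mottelet and Vandekerkhove (2006) to invert two-component location mixtures. Section 4 extends (3.2) to any $G$, and shows that these two kinds of constraint determine the detection boundary.

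### 3.2. The test

The centers and weights are unknown. Following the confidence-band approach of Donoho (1988), we reject when no null law fits the data. Let $\mathcal A$ consist of all products of $d$ intervals and their complements, and define

$$\Delta(P,P')=\sup_{A\in\mathcal A}\big|\sqrt{P(A)}-\sqrt{P'(A)}\big|,\qquad t_n(\alpha)=2\Big\{\frac{2d\log(2n+1)+\log(16/\alpha)}{n}\Big\}^{1/2}.$$

Let $\mathbb P_n$ be the empirical law. The test $\varphi_{\mathcal N}$ rejects a class $\mathcal N$ if $\inf_{P\in\mathcal N}\Delta(\mathbb P_n,P)>t_n(\alpha)$.

**Proposition 2.** *For every $n$ and every sampling law $P$, we have $\Delta(\mathbb P_n,P)\le t_n(\alpha)$ with probability at least $1-\alpha$. Hence $\varphi_{\mathcal N}$ has level $\alpha$ on $\mathcal N$.*

## 4. Asymptotic Properties

Fix $\alpha\in(0,1)$. In (2.2), let $Q=Q_n$ and $\varepsilon=n^{-\beta}$ with $1/2<\beta<1$, so the rare group has about $n^{1-\beta}$ members. We call $\beta^\circ$ the *detection boundary* for $\mathcal N$ if two statements hold for $\beta$ in this range. For $\beta<\beta^\circ$, some level-$\alpha$ tests have power tending to one. For $\beta>\beta^\circ$, all level-$\alpha$ tests have upper limiting power at most $\alpha$.

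The following conditions describe the alternative at which power is computed. The tests do not use them.

**A1.** The quantities $d$, $G\ge2$, $\nu$ and $\mu_*$ are fixed. The centers $\mu_g$ are distinct, and all $\pi_g>0$.

**A2.** If $\mathcal N=\mathcal N_S$, no difference $\mu_g-\mu_l$ with $g\ne l$ lies in any of $V_0,\dots,V_M$. If $\mathcal N=\mathcal N_\eta$, then $0<\eta<\min_g\pi_g$ and $2\eta<\min_{g\ne l}|\mu_g-\mu_l|$.

**A3.** $Q_n$ has a density $q_n(u)=n^{-I(u)+o(1)}$, uniformly on compact sets, and $Q_n(|u|>L_0)\le n^{-2}$ for a constant $L_0$ and all large $n$. The function $I$ is strictly convex and continuously differentiable, with $I(tu)=t^\gamma I(u)$ for all $t\ge0$ and some $\gamma>1$.

For $\mathcal N_S$, A2 says that two groups differ in at least two outcomes, and not by a common constant. The standard calibration $Q_n=N(0,\Sigma/(2\log n))$ satisfies A3 with $I(u)=u^\top\Sigma^{-1}u$. It is equivalent to fixed noise with curves that separate at rate $\sqrt{\log n}$. Other choices of $I$ give skewed and Weibull-type noise.

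Define

$$D(y)=\min_gI(y-\mu_g),\qquad J(y)=I(y-\mu_*),\qquad\Lambda(y)=\min\{1,(1+D(y))/2\}.$$

Our benchmark is an oracle who knows $P_0$. The next lemma is a form of known results (Cai and Wu (2014); Kotekal (2021)).

**Lemma 1.** *Under A1 and A3, the detection boundary for $\{P_0\}$ is $\beta_{\rm or}(\mu_*)$, where $\beta_{\rm or}(\mu)=\max_y\{\Lambda(y)-I(y-\mu)\}$.*

To extend (3.2), we divide by $\nu$ as in polynomial long division, with a leading term that depends on position. Let $h(u)$ be the smallest $g$ maximizing $\nabla I(u)^\top\mu_g$. Put $x(u)=u+\mu_{h(u)}$ and $C=\{x(u):u\in\mathbb R^d\}$. Given a function $f$ with bounded support, define $Tf$, working inward from infinity, by

$$\pi_{h(u)}Tf(u)=f(x(u))-\sum_{l\ne h(u)}\pi_l\,Tf(x(u)-\mu_l). \tag{4.1}$$

**Lemma 2.** *Under A1 and A3, (4.1) has a unique solution with bounded support. The remainder $Rf=f-\nu*Tf$ vanishes on $C$, and $R(\nu*s)=0$ for every function $s$ with bounded support. For $y\notin C$,*

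$$Rf(y)=\sum_{x\in S(y)}c_y(x)f(x),$$

*where the set $S(y)$ and the nonzero coefficients $c_y(x)$ do not depend on $f$. The set $S(y)$ contains $y$, has finitely many points in each bounded set, and satisfies $D(x)\ge D(y)$ for all $x\in S(y)$.*

We now define one exponent for the identities and one for the inequalities:

$$\beta_{\rm eq}=\sup_y\Big\{\Lambda(y)-\min_{x\in S(y)}J(x)\Big\},\qquad \beta_{\rm in}=\max_{y,\,l(\cdot)}\big[\min\{1,D(y_1),\dots,D(y_G)\}-J(y)\big].$$

The supremum is over $y\notin C$ for which $J$ is one-to-one on $S(y)$. This excludes only a null set of points outside $C$. In $\beta_{\rm in}$, we write $y_g=y-\mu_g+\mu_{l(g)}$ with $l(g)\neq g$, and require $J(y_g)\ge J(y)$ for all $g$. Set

$$\beta_{\rm df}=\max(\beta_{\rm eq},\beta_{\rm in}).$$

The identities depend on $\nu$. The next lemma shows that any null law that fits the data has almost the true $\nu$.

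**Lemma 3.** *Let $\mathcal N$ be $\mathcal N_S$ or $\mathcal N_\eta$, and assume A1–A3. Suppose $P'=\nu'*Q'\in\mathcal N$ satisfies $\Delta(P',P_1)\le n^{-1/2}\log n$ along a subsequence. Then, along a further subsequence, and after relabeling and shifting $\nu'$ and $Q'$ in opposite directions, $\nu'$ has $G$ atoms and*

$$\tau:=\sum_g\big(|\pi'_g-\pi_g|+|\mu'_g-\mu_g|\big)\le n^{-1/2+o(1)},\qquad Q'(|u|>L_1)\le n^{-1+o(1)}$$

*for a constant $L_1\ge L_0$.*

**Theorem 1.** *Assume A1–A3.*

*(i) Let $\mathcal N$ be $\mathcal N_S$ or $\mathcal N_\eta$. If $\beta<\beta_{\rm df}$, the power of $\varphi_{\mathcal N}$ tends to one.*

*(ii) If $\beta>\beta_{\rm df}$, every sequence of level-$\alpha$ tests on $\mathcal N_\eta$ has upper limiting power at most $\alpha$.*

*Thus $\beta_{\rm df}$ is the detection boundary for $\mathcal N_\eta$.*

**Remark 1.** A single test attains the boundary for all $\nu$, $\mu_*$, $I$ and $\beta$. The lower bound uses a null law with the true centers and weights, so any loss is due to the unknown noise law alone.

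**Corollary 1.** *Assume A1–A3. Suppose the minimizer of $v\mapsto I(\mu_*-v)$ over the convex hull of $\mu_1,\dots,\mu_G$ is not one of the $\mu_g$. Then $\beta_{\rm df}=\beta_{\rm or}(\mu_*)$. This is also the detection boundary for $\mathcal N_S$ if $Q_n$ has the structure (2.1).*

**Remark 2.** Suppose there is no random effect, so that $I(u)=\sum_mI_m(u_m)$. Let $G=M=2$, $\delta=(\delta_1,\delta_2)$ with both blocks nonzero, and $\mu_*=\mu_1+(0,\delta_2)$. Then $\nabla I(\mu_*-\mu_1)^\top\delta=\gamma I_2(\delta_2)>0$, so $\mu_1$ is not the minimizer. By symmetry, neither is $\mu_2$. Hence there is no loss for any tail allowed by A3.

A shared random effect changes this conclusion. Keep $G=M=2$ and $\mu_*=\mu_1+(0,\delta_2)$, and let

$$Q_n=N\{0,\Sigma/(2\log n)\},\qquad\Sigma=\sigma_b^2\mathbf 1\mathbf 1^\top+{\rm diag}(\Sigma_1,\Sigma_2),$$

with $\Sigma_1,\Sigma_2$ positive definite. Write $\langle u,v\rangle=u^\top\Sigma^{-1}v$, with norm $\|\cdot\|$. With $k_m=\mathbf 1^\top\Sigma_m^{-1}\mathbf 1$, define

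$$\theta=\frac{\langle\mu_*-\mu_1,\delta\rangle}{\|\delta\|^2},\qquad\rho=\prod_{m=1}^2\Big(\frac{\sigma_b^2k_m}{1+\sigma_b^2k_m}\Big)^{1/2}.$$

Here $\rho$ is the within-group correlation between the generalized least squares means of the two outcomes.

**Theorem 2.** *In this Gaussian setting, let $\mathcal N=\mathcal N_S$ and assume A1 and A2.*

*(i) If $-1\le\theta\le2$, the detection boundary is $\beta_{\rm or}(\mu_*-j\delta)$, where $j\in\{-1,0,1\}$ satisfies $0\le\theta-j\le1$. It is attained by $\varphi_{\mathcal N_S}$. The condition on $\theta$ holds for all curves if $\rho\le2\sqrt2/3$.*

*(ii) If $\rho\le\sqrt5/3$, the boundary equals $\beta_{\rm or}(\mu_*)$ for all curves.*

*(iii) If $\rho>\sqrt5/3$, there are curves for which it is strictly smaller.*

**Remark 3.** A strong random effect can push $\theta$ outside $[0,1]$. A mirror image of the recombinant then falls between the main groups, where its absence is hard to notice. The subgroup is exactly as detectable as that mirror image.

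## 5. Numerical Illustration

In Theorem 2, take one visit per outcome, equal error variances, $\delta_2=2\delta_1$, and $\|\mu_*-\mu_2\|=1/2$. Then $\theta=2(2-\rho)/(5-4\rho)<2$, and the oracle boundary is $3/4$ for every $\rho$. Evaluating the maximum in Theorem 2(i) gives the boundary for $\mathcal N_S$:

$$\begin{cases}3/4,&\rho\le3/4,\\[2pt] \dfrac34-\dfrac{9(4\rho-3)^2}{32(5-4\rho)},&3/4\le\rho\le19/20,\\[6pt] 5/2-2\rho,&\rho\ge19/20.\end{cases}$$

In the middle range, the maximizer is equidistant from $\mu_1$ and $\mu_2$. Table 1 shows that the loss is polynomial in $n$.

Table 1. Critical size of the rare group, with exponents rounded to three decimals.

| $\rho$ | 0.50 | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| Known null | $n^{0.250}$ | $n^{0.250}$ | $n^{0.250}$ | $n^{0.250}$ | $n^{0.250}$ |
| Distribution-free | $n^{0.250}$ | $n^{0.256}$ | $n^{0.322}$ | $n^{0.400}$ | $n^{0.480}$ |

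Case 1 of the simulations in Lv et al. (2020) has $\sigma_b^2=0.49$ and ten visits with unit error variance. With their AR(1) parameter $0.3$, this noise gives $\rho=0.741$, just below $\sqrt5/3=0.745$.

## 6. Empirical Example for IRI Data

The groups reported by Lv et al. (2020) contain 16, 8 and 1 products. Consider a population with these proportions in which the third group is an exact recombinant. Proposition 1 applies with $n=25$, $\varepsilon=1/25$ and $\pi_g=2/3$. Every 5% test valid on $\mathcal N_S$ then has power at most

$$0.05\times1.02^{25}<0.083,$$

whatever the separation of the curves. With these main-group weights, 80% power requires an expected subgroup size of at least $2\log16\approx5.5$. This does not show that the third group is spurious. It shows that a sample of this size cannot reliably confirm the group without assumptions on the error law.

## 7. Conclusion

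A noise law shared by the main groups can take the place of a known null distribution in detecting a rare subgroup. The substitution is free under the condition of Corollary 1, and it can be costly when outcomes share a strong random effect.

For $\mathcal N_\eta$, the boundary is determined for every configuration satisfying A1–A3. For $\mathcal N_S$, Theorem 1 gives an attainable exponent, which we prove optimal only in the cases of Corollary 1 and Theorem 2(i). We do not give an efficient algorithm for the infimum in $\varphi_{\mathcal N}$, and its threshold is conservative in small samples. Unbalanced designs and group-specific noise laws are not covered.

## Supplementary Material

Write $a_n\lesssim b_n$ if $a_n\le n^{o(1)}b_n$, and let $K$ denote constants. Let $p_0,p_1$ be the densities of $P_0,P_1$, and let $H(f,g)=\|\sqrt f-\sqrt g\|_2$. We use two standard facts. First,

$$(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/a\}. \tag{S.1}$$

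Second, if a null law is at squared Hellinger distance $o(1/n)$ from $P_1$, the $n$-fold products merge in total variation. Every level-$\alpha$ test then has upper limiting power at most $\alpha$.

### S1. Proofs of Propositions 1 and 2

Let $v=\mu_*-\mu_g$. Add $v$ to the noise component in $V_k$, independently with probability $\varepsilon/\{\varepsilon+\pi_g(1-\varepsilon)\}$. This turns $P_0$ into the law

$$P'=(1-\varepsilon')P_1+\varepsilon'\sum_{l\ne g}\frac{\pi_l}{1-\pi_g}Q^{\mu_l+v}\in\mathcal N_S,\qquad\frac1{1-\varepsilon'}=1+\frac{\varepsilon(1-\pi_g)}{\pi_g}. \tag{S.2}$$

Hence $P_1^{\otimes n}\le(1-\varepsilon')^{-n}P'^{\otimes n}$, which proves Proposition 1.

For Proposition 2, we use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)). Suppose $\mathcal A$ cuts at most $N$ subsets from any $2n$ points. Then each of

$$\sup_A\frac{P(A)-\mathbb P_n(A)}{\sqrt{P(A)}}\qquad\text{and}\qquad\sup_A\frac{\mathbb P_n(A)-P(A)}{\sqrt{\mathbb P_n(A)}}$$

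is at most $2\{\log(4N/a)/n\}^{1/2}$ with probability at least $1-a$. Take $N=2(2n+1)^{2d}$ and $a=\alpha/2$, and use $|\sqrt s-\sqrt t|\le|s-t|/\sqrt{\max(s,t)}$. ∎

Since $t_n(\alpha)+t_n(1/n)=o(n^{-1/2}\log n)$, the triangle inequality shows that $\varphi_{\mathcal N}$ has power tending to one whenever

$$\inf_{P\in\mathcal N}\Delta(P,P_1)\ge n^{-1/2}\log n\quad\text{for all large }n. \tag{S.3}$$

### S2. Proof of Lemma 1

We prove a slightly more general lower bound. Let $p\ge p_0/2$ be a density, $\varepsilon'=O(\varepsilon)$, and $\kappa=\beta-\beta_{\rm or}(\mu)>0$. By (S.1),

$$H^2\{p,(1-\varepsilon')p+\varepsilon'q_n(\cdot-\mu)\}\le K\varepsilon^2+K\int\min\Big\{\varepsilon q_n(y-\mu),\frac{\varepsilon^2q_n(y-\mu)^2}{p_0(y)}\Big\}dy=o(1/n). \tag{S.4}$$

Indeed, $\beta+I(y-\mu)\ge\Lambda(y)+\kappa$. The integrand is therefore $\lesssim n^{-1-\kappa}$ on $|y-\mu|\le L_0$, and the remaining integral is at most $n^{-2}$. Taking $p=p_0$ and $\mu=\mu_*$ gives the lower bound.

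If $\beta<\beta_{\rm or}(\mu_*)$, choose $y$ with $\beta+J(y)<\Lambda(y)$. Let $A$ be the cube of side $1/\log n$ centered at $y$. Then $P_0(A)=n^{-D(y)+o(1)}$ and $\varepsilon Q_n^{\mu_*}(A)=n^{-\beta-J(y)+o(1)}$. Thus $\sqrt{P_1(A)}-\sqrt{P_0(A)}\ge n^{-1/2+c}$ for some $c>0$, and (S.3) holds. ∎

### S3. Proof of Lemma 2

Call the points $x(u)-\mu_l$, $l\ne h(u)$, the *children* of $u$. Points reached by one or more such steps are its *descendants*. For $v=\mu_{h(u)}-\mu_l$ we have $\nabla I(u)^\top v\ge0$, so

$$I(u+v)-I(u)\ge I(u+v)-I(u)-\nabla I(u)^\top v>0.$$

The middle expression is continuous in $u$. Hence, on each set $\{I\le L\}$, passing to a child raises $I$ by at least some $c_L>0$. It also follows that $h(u)$ is the unique index attaining $D(x(u))$. Therefore $x(\cdot)$ is injective and

$$D(x(u))=I(u). \tag{S.5}$$

Let $L$ bound $D$ on the support of $f$. Set $Tf=0$ on $\{I>L\}$. Then (4.1) defines $Tf$ successively on layers of width $c_L$ in the value of $I$.

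If two solutions with bounded support differ at a point, they differ at one of its children. Iterating gives an unbounded sequence on which they differ, which is impossible. So the solution is unique.

Equation (4.1) states that $\nu*Tf=f$ on $C$. Uniqueness gives $T(\nu*s)=s$, and so $R(\nu*s)=0$. Unrolling (4.1) gives

$$Tf(u)=\frac{f(x(u))}{\pi_{h(u)}}+\sum_wa(u,w)f(x(w)), \tag{S.6}$$

where $w$ ranges over the descendants of $u$. The number of descendants with $I(w)\le L$, and the sum of their $|a(u,w)|$, are bounded uniformly in $u$.

Substitute (S.6) into $Rf(y)=f(y)-\sum_g\pi_gTf(y-\mu_g)$. Each resulting point $x(w)$ lies in $C$, so it differs from $y$. By (S.5), it also satisfies $D(x(w))\ge D(y)$. This proves the lemma. ∎

Finally, $S(y)\subset y+\Gamma$, where $\Gamma$ is the countable group generated by the differences of the centers. For $v\ne v'$, the function $y\mapsto J(y+v)-J(y+v')$ is strictly increasing along $v-v'$, so its zero set is null. Thus $J$ is one-to-one on $S(y)$ for almost every $y\notin C$.

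### S4. Proof of Lemma 3

The hypothesis gives, uniformly over $A\in\mathcal A$,

$$|P'(A)-P_1(A)|\lesssim n^{-1/2}P_1(A)^{1/2}+n^{-1}. \tag{S.7}$$

*Step 1: consistency.* By (S.7) and A3, $P'\to\nu$ weakly. Convolution factors of a tight sequence are tight after translation (Parthasarathy (1967, Chapter III, Theorem 2.2)). After opposite shifts and along a subsequence, we therefore have $\nu'\to\nu_\infty$ and $Q'\to Q_\infty$, with $\nu=\nu_\infty*Q_\infty$. Both limits have finite support. We claim that $Q_\infty$ is a point mass.

For $\mathcal N_S$, the same tightness argument shows that $Q_\infty$ is a convolution of laws on translates of $V_0,\dots,V_M$. A nondegenerate factor would make two centers differ by an element of some $V_k$, contrary to A2.

For $\mathcal N_\eta$, the limit $Q_\infty$ still gives mass at least $1-\eta$ to a closed ball of radius $\eta$. The lexicographically first and last atoms of $\nu$ each arise in only one way in $\nu_\infty*Q_\infty$. Hence the first and last atoms of $Q_\infty$ each have mass at least $\min_g\pi_g>\eta$, and both lie in that ball. If they were distinct, they would differ by a difference of centers, which is longer than $2\eta$. This proves the claim.

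We may thus assume that $Q'$ tends to the point mass at zero and that $\nu'\to\nu$. Since $\nu'$ has at most $G$ atoms, it eventually has exactly $G$, and $\tau\to0$. Shift once more so that $\mu'_1=\mu_1$. Applying (S.7) to the complement of a large cube gives $Q'(|u|>L_1)\lesssim n^{-1}$.

*Step 2: rate.* As in Gassiat and Rousseau (2016), we use the complex zeros of the transform of $\nu$. Let a hat denote the Laplace transform $\int e^{z^\top u}$, for $z\in\mathbb C^d$. Let $Q'_L$ and $Q_L$ be the restrictions of $Q'$ and $Q_n$ to $\{|u|\le L_1\}$. Both of their transforms tend to one locally uniformly.

For smooth $f$ with compact support, integration by parts gives

$$\Big|\int f\,d(P'-P_1)\Big|\le\|\partial_1\cdots\partial_df\|_1\sup_{A\in\mathcal A}|P'(A)-P_1(A)|.$$

Apply this to $e^{z^\top y}$ times a fixed cutoff that equals one on a large ball. Using $\varepsilon\le n^{-1/2}$ and the tail bounds, we obtain, locally uniformly in $z$,

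$$\hat\nu'-\hat\nu=\hat\nu\,(\hat Q_L/\hat Q'_L-1)+O(n^{-1/2+o(1)}). \tag{S.8}$$

Suppose $\tau\ge n^{-1/2+\kappa}$ along a subsequence, for some $\kappa>0$. We may assume $(\pi'_g-\pi_g)/\tau\to a_g$ and $(\mu'_g-\mu_g)/\tau\to\xi_g$. These limits are not all zero, while $\sum_ga_g=0$ and $\xi_1=0$.

Choose $\omega\in\mathbb R^d$ such that the numbers $m_g=\mu_g^\top\omega$ are distinct. For $w\in\mathbb C$, put

$$F(w)=\sum_g\pi_ge^{m_gw},\qquad\dot F(w)=\sum_g(a_g+\pi_g\,\xi_g^\top\omega\,w)e^{m_gw}.$$

Dividing (S.8) by $\tau$ shows that $\dot F$ is a locally uniform limit of holomorphic multiples of $F$. The maximum principle, on small circles around the zeros of $F$, shows that $\dot F/F$ is entire.

For $|{\rm Re}\,w|\ge c$ with $c$ large, one term of $F$ dominates, so $|\dot F/F|\le K(1+|w|)$. To treat the remaining strip, note that the vertical translates of $F$ belong to the compact family $\{\sum_g\pi_g\zeta_ge^{m_gw}:|\zeta_g|=1\}$. Each member has no zero on some circle about the origin with radius in $[c,c+1]$. By compactness, the circles can be chosen so that the modulus on them has a common positive lower bound. The maximum principle then extends the estimate on $\dot F/F$ to the strip.

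By Liouville's theorem, $\dot F=(A+Bw)F$ for constants $A$ and $B$. Comparing coefficients gives $a_g=A\pi_g$ and $\xi_g^\top\omega=B$ for all $g$. Hence $A=B=0$. The admissible $\omega$ are dense, so all $a_g$ and $\xi_g$ vanish, a contradiction. ∎

### S5. Proof of Theorem 1(i)

Suppose (S.3) fails. Take $P'=\nu'*Q'$ as in Lemma 3, and put $P''=\nu*Q'$. For a measure $P$, define the local count

$$P[x]=\int(1-|y-x|_\infty\log n)_+\,P(dy).$$

Let $B_x$ be the cube centered at $x$ with half-side $3/\log n$. By A3, both $Q_n[u]$ and $Q_n(B_u)$ equal $n^{-I(u)+o(1)}$ for each fixed $u$.

The integrand of $P[x]$ is an average of indicators of cubes inside $B_x$, so (S.7) applies to local counts. It is also Lipschitz with constant $\log n$, which gives $|P''[x]-P'[x]|\lesssim\tau P'(B_x)$. Together with Lemma 3, these facts yield

$$|P''[x]-P_1[x]|\lesssim n^{-1/2}P_1(B_x)^{1/2}+n^{-1}. \tag{S.9}$$

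*Case 1: $\beta<\beta_{\rm eq}$.* Choose $y\notin C$ such that $J$ has a unique minimizer $x_0$ on $S(y)$ and $E:=\beta+J(x_0)<\Lambda(y)$. Let $\mathcal B$ be a ball containing $x_0$ and all points $u+\mu_g$ with $|u|\le L_1+1$. Write

$$\Psi(P)=\sum_{x\in S(y)\cap\mathcal B}c_y(x)P[x].$$

Let $Q$ be $Q'$ or $Q_n$, and put $s(u)=Q[u]\,1\{|u|\le L_1+1\}$. The function $(\nu*Q)[\cdot]\,1_{\mathcal B}-\nu*s$ is supported in $\mathcal B$ and bounded by $Q(|u|>L_1)\lesssim n^{-1}$. Since $R(\nu*s)=0$, both $|\Psi(P'')|$ and $|\Psi(P_0)|$ are $\lesssim n^{-1}$.

The term at $x_0$ dominates $\Psi(Q_n^{\mu_*})$, and $E<1$. Hence $|\Psi(P_1)-\Psi(P'')|=n^{-E+o(1)}$. On the other hand, $D\ge D(y)$ on $S(y)$, so (S.9) gives

$$|\Psi(P_1)-\Psi(P'')|\lesssim n^{-(1+D(y))/2}+n^{-(1+E)/2}+n^{-1}.$$

This contradicts $E<\Lambda(y)$.

*Case 2: $\beta<\beta_{\rm in}$.* Take $y$ and $l(\cdot)$ attaining $\beta_{\rm in}$. We first make the constraints strict. Put $a=y-\mu_*$ and $v=y_g-y\ne0$. Since $I(a+v)\ge I(a)$, strict convexity gives $I(a+v/t)>I(a)$ for $0<t<1$. By homogeneity, $I(ta+v)>I(ta)$. Replacing $y$ by $\mu_*+ta$ with $t$ near one, we may assume that

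$$J(y_g)>J(y)\quad\text{and}\quad E:=\beta+J(y)<\min\{1,D(y_g)\}\qquad\text{for all }g.$$

Since $D(y_g)\le I(y-\mu_g)$, we also have $E<D(y)$. Thus $P_1[y]$ and $P_1(B_y)$ equal $n^{-E+o(1)}$, whereas $P_1(B_{y_g})\le n^{-E-c}$ for some $c>0$. By (S.9), $P''[y]=n^{-E+o(1)}$ and $P''[y_g]\le n^{-E-c'}$ for some $c'>0$. This contradicts (3.1), averaged over cubes. ∎

### S6. Proof of Theorem 1(ii)

Let $\kappa=\beta-\beta_{\rm df}>0$. We absorb the rare group into the noise by setting

$$r(y)=\varepsilon q_n(y-\mu_*)\,1\{J(y)\le1\},\qquad s=Tr,\qquad\tilde q=(1-\varepsilon)q_n+s.$$

The functions $r$, $s$ and $Rr$ are Borel and vanish outside a fixed compact set. All estimates below are uniform on that set.

*Step 1: $\tilde q$ is almost nonnegative.* Suppose $s(u)<0$. Among the descendants of $u$, choose $w$ maximizing $r(x(w))$, and put $y=x(w)$. By (S.6),

$$r(y)>0,\qquad r(x(u))\le Kr(y),\qquad s(u)\ge-Kr(y).$$

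We construct mirror images of $y$. For $g\ne h(w)$, the point $y-\mu_g$ is a child of $w$, and we set $y_g=x(y-\mu_g)$. For $g=h(w)$, let $w^-$ precede $w$ on a path from $u$, and set $y_g=x(w^-)$.

In both cases $y_g=y-\mu_g+\mu_{l(g)}$ for some index $l(g)$, and $l(g)\ne g$ because $x(\cdot)$ is injective. Each $y_g$ is the image under $x(\cdot)$ of $u$ or of a descendant of $u$. Therefore

$$D(y_g)\ge I(u),\qquad r(y_g)\le Kr(y).$$

The second inequality gives $J(y_g)\ge J(y)-o(1)$. This also holds when $J(y_g)>1$, because $J(y)\le1$. By compactness and the definition of $\beta_{\rm in}$,

$$\min\{1,I(u)\}-J(y)\le\beta_{\rm in}+o(1).$$

It follows that $r(y)\lesssim n^{-\min\{1,I(u)\}-\kappa}$. If $I(u)\le1$, then $\tilde q(u)\ge0$ for large $n$. Otherwise $\tilde q_-(u)\lesssim n^{-1-\kappa}$. Hence $\int\tilde q_-=o(1/n)$.

*Step 2: $\nu*\tilde q$ is close to $p_1$.* Let $\bar p=(1-\varepsilon)p_0+r$. Then $\|p_1-\bar p\|_1=\varepsilon Q_n(I>1)=o(1/n)$, and $\nu*\tilde q=\bar p-Rr$.

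The remainder $Rr$ vanishes on $C$. For almost every $y\notin C$, (S.6) and the definition of $\beta_{\rm eq}$ give

$$|Rr(y)|\le K\max_{x\in S(y)}r(x)\lesssim n^{-\Lambda(y)-\kappa}.$$

Since $\bar p(y)\ge n^{-D(y)-o(1)}$, (S.1) yields $H^2\{\bar p,(\nu*\tilde q)_+\}\lesssim n^{-1-\kappa}$. Also,

$$0\le\nu*\tilde q_+-(\nu*\tilde q)_+\le\nu*\tilde q_-.$$

With Step 1, this gives $H^2(p_1,\nu*\tilde q_+)=o(1/n)$.

*Step 3: normalization.* Put $Z=\int\tilde q_+$. Then $|\sqrt Z-1|\le H(p_1,\nu*\tilde q_+)$, so replacing $\tilde q_+$ by $\tilde q_+/Z$ at most doubles the distance. Since $\|s\|_1\to0$, the density $\tilde q_+/Z$ concentrates at zero. Thus $\nu*(\tilde q_+/Z)$ lies in $\mathcal N_\eta$ for large $n$, at squared Hellinger distance $o(1/n)$ from $P_1$. ∎

### S7. Proof of Corollary 1

Let $N_g=\{u:\nabla I(u)^\top(\mu_l-\mu_g)\le0\text{ for all }l\}$, a closed cone, and let $\bar C=\bigcup_g(\mu_g+N_g)\supset C$. By the first-order condition for convex minimization, the hypothesis says that $\mu_*\notin\bar C$.

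Let $y$ maximize $\Lambda-J$, and suppose $y\in\mu_g+N_g$. Then $g$ is the unique index attaining $D(y)$. Near $y$, the objective is the minimum of the smooth functions $1-J$ and $\{1+I(\cdot-\mu_g)\}/2-J$. Some convex combination of their gradients vanishes at $y$, so

$$\nabla I(y-\mu_*)=\lambda\nabla I(y-\mu_g)\quad\text{for some }\lambda\in[0,1/2].$$

The map $\nabla I$ is injective and homogeneous of degree $\gamma-1$. Hence

$$\mu_*-\mu_g=(1-\lambda^{1/(\gamma-1)})(y-\mu_g). \tag{S.10}$$

This puts $\mu_*$ in $\bar C$, a contradiction. So $y$ lies in the open complement of $\bar C$.

Almost every nearby point $y'$ is admissible in $\beta_{\rm eq}$, and $y'\in S(y')$. Therefore $\beta_{\rm eq}\ge\beta_{\rm or}(\mu_*)$.

Conversely, $\beta_{\rm eq}\le\beta_{\rm or}(\mu_*)$ because $\Lambda(y)\le\Lambda(x)$ for $x\in S(y)$. Also $\beta_{\rm in}\le\beta_{\rm or}(\mu_*)$, because $\min_gD(y_g)\le D(y)$. Finally, if $Q_n$ has the structure (2.1), then $P_0\in\mathcal N_S$, and Lemma 1 supplies the lower bound for $\mathcal N_S$. ∎

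### S8. Proof of Theorem 2

Put $\vartheta(y)=\langle y-\mu_1,\delta\rangle/\|\delta\|^2$, so that $\theta=\vartheta(\mu_*)$.

*Step 1: the boundary.* Points with $0<\vartheta(y)<1$ lie outside $C$. For them, (4.1) gives $S(y)=y+\mathbb Z\delta$, with the coefficients in (3.2).

Let $\mu'=\mu_*-j\delta$, so $0\le\vartheta(\mu')\le1$. Applying (S.10) to $\mu'$ shows that a maximizer of $\Lambda(y)-\|y-\mu'\|^2$ cannot have $\vartheta(y)>1$ or $\vartheta(y)<0$. Since $J(y+j\delta)=\|y-\mu'\|^2$, continuity gives $\beta_{\rm eq}\ge\beta_{\rm or}(\mu')$. Theorem 1(i) shows that this exponent is attained.

For $j=0$, the matching lower bound is Lemma 1. For $j=1$, note that $\mu_*-\mu_2\in V_1$. Then (S.2) with $g=2$ gives the null law $(1-\varepsilon')P_1+\varepsilon'Q_n^{\mu'}$, with $\varepsilon'=O(\varepsilon)$. By (S.4) with $p=p_1$, it is indistinguishable from $P_1$ when $\beta>\beta_{\rm or}(\mu')$. For $j=-1$, use $g=1$.

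*Step 2: the range of $\theta$.* Let $s_1=\|(\delta_1,0)\|$ and $s_2=\|(0,\delta_2)\|$, and define $c$ by $\langle(\delta_1,0),(0,\delta_2)\rangle=-cs_1s_2$. Put $a_m=\mathbf 1^\top\Sigma_m^{-1}\delta_m$ and $w=\sigma_b^2/\{1+\sigma_b^2(k_1+k_2)\}$. The Sherman–Morrison formula and the Cauchy–Schwarz inequality give

$$cs_1s_2=wa_1a_2,\qquad s_m^2=\delta_m^\top\Sigma_m^{-1}\delta_m-wa_m^2\ge a_m^2(1/k_m-w).$$

Thus $|c|\le w\{(1/k_1-w)(1/k_2-w)\}^{-1/2}=\rho$. Equality $c=\rho$ holds when $\delta_1$ and $\delta_2$ are positive constant vectors. Now

$$\theta=\frac{s_2^2-cs_1s_2}{s_1^2+s_2^2-2cs_1s_2},$$

and therefore

$$\theta\le2\iff3cs_1s_2\le2s_1^2+s_2^2,\qquad\theta\le\tfrac54\iff6cs_1s_2\le5s_1^2+s_2^2.$$

These hold for all $s_1,s_2$ when $c\le2\sqrt2/3$ and $c\le\sqrt5/3$, respectively. Exchanging $s_1$ and $s_2$ replaces $\theta$ by $1-\theta$. This completes (i), and shows that $-1/4\le\theta\le5/4$ under the hypothesis of (ii).

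*Step 3: comparison with the oracle.* For $0\le\theta\le1$, there is no loss by (i). By symmetry, it remains to consider $1<\theta\le2$. Put $v=\mu_*-\mu_2$, so $\|v\|=s_1$ and $\mu_*-\delta=\mu_1+v$. Define

$$F_g(y)=\min\{1,(1+\|y-\mu_g\|^2)/2\}-\|y-\mu_g-v\|^2.$$

Each $F_g$ is strictly concave, with maximizer $\mu_g+\lambda v$, where $\lambda=\min\{2,\max(1,1/s_1)\}$. The two maxima have a common value $F^*$. Moreover, $\Lambda(y)-\|y-\mu_g-v\|^2\le F_g(y)$, with equality when $\mu_g$ is a nearest center to $y$.

The maximizer of $F_2$ has $\vartheta>1$, so $\beta_{\rm or}(\mu_*)=F^*$. The maximizer of $F_1$ has $\vartheta=\lambda(\theta-1)$. If $\theta\le5/4$, this is at most $1/2$, and so $\beta_{\rm or}(\mu_*-\delta)=F^*$. This proves (ii).

If instead $\theta>5/4$ and $s_1=1/2$, then $\lambda=2$ and $F^*=3/4$. At the maximizer of $F_1$ we have $\vartheta>1/2$, and hence $D(y)<\|y-\mu_1\|^2=1$. The comparison with $F_1$ is strict at its unique maximizer, so $\beta_{\rm or}(\mu_*-\delta)<3/4$.

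Such curves exist when $\rho>\sqrt5/3$. Take $\delta_1$ and $\delta_2$ to be positive constant vectors with $s_1=1/2$. Then $\theta>5/4$ at $s_2/s_1=\sqrt5$, and $\theta\to1$ as $s_2/s_1\to\infty$. An open interval of ratios therefore gives $5/4<\theta<2$, and at most one of them violates A2. This proves (iii). ∎
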